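# What Correlation Costs Affine Maximizer Auctions with Many Items

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun et al. (2026) extend affine maximizer auctions (AMAs) with a payment that depends on the rivals' bids. They test the resulting CA-AMA on priors with i.i.d. items and correlated bidders. We ask how much of this correlation an AMA can exploit by itself, and give an exact answer as the number of items $m$ grows. For nondegenerate priors, each mechanism family falls short of the full surplus by $(\kappa+o(1))\sqrt{m\ln m}$. The constant $\kappa$ sums, over bidders, the root-mean-square error of the best forecast of an item's highest value from the rivals' values. The family determines which forecasts are allowed. Deterministic AMAs allow random-utility surplus functions. Randomized AMAs allow all convex functions whose slopes are feasible allocations. Under exact individual rationality (IR), correlation-aware payments change neither constant. With an opt-out, or with any fixed positive budget of IR-regret, they allow every forecast and match the optimal dominant-strategy auction. Consecutive constants can differ by arbitrarily large factors.

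## 1 Introduction

Affine maximizer auctions are a standard search space in automated mechanism design, because every choice of parameters is dominant-strategy incentive compatible (DSIC) and IR (Sandholm & Likhodedov, 2015; Curry et al., 2023; Duan et al., 2023). Sun et al. (2026) observe that they adapt poorly to correlated bidders. Their CA-AMA charges each bidder an extra fee computed from the other bids. They train it with a small allowance of IR violations, then restore IR by letting bidders opt out.

Their separation theorem uses a prior in which the rivals' bids reveal a bidder's value exactly. Their main experiments use priors in which correlation is imperfect and items are i.i.d. For such priors, the theorem does not say which correlations an ordinary AMA already handles. Nor does it say whether the gain comes from the fee itself or from the treatment of IR. With many items, both questions have precise answers.

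**Example 1.1.** Take the symmetric Linear Mixture prior of Sun et al. For each item, $v_1$ is uniform on $[0,1]$. With probability $\alpha$ we have $v_2=1-v_1$, and otherwise $v_2$ is an independent uniform value. At $\alpha=0.8$, the best AMA misses the full surplus by asymptotically about $0.287\sqrt{m\ln m}$. So does the best exactly IR CA-AMA. With opt-out the constant falls to about $0.228$, which no DSIC and IR auction improves. As $\alpha\to1$, the second constant tends to zero and the first to about $0.239$.

We show that such constants are the values of three nested regression problems on a single item. The lower bounds hold for all weights, boosts and menus, including those that couple the items arbitrarily. The matching deterministic AMA is built from random Gumbel boosts.

The formulas give a necessary and sufficient condition for correlation to hurt AMAs at this order. They support the intuition of Sun et al. about negative correlation, and show that positive correlation can also hurt. They further show that lotteries gain nothing at this order with two bidders, but can reduce the shortfall by any factor with three.

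Section 2 sets up the model. Section 3 states the main theorem and Section 4 draws its consequences. Related work is in Appendix A, and all proofs are in Appendices B and C.

## 2 Preliminary

### 2.1 Auctions with Many Items

There are $n\ge2$ additive bidders and $m$ items. A profile $V\in[0,1]^{n\times m}$ has rows $\mathbf v_i$ and columns $V^j$. The columns are i.i.d. with law $\mu$. We fix $n$ and $\mu$ and let $m\to\infty$. Write

$$f(v)=\max_k v_k,\qquad \mathrm{SW}(V)=\sum_{j} f(V^j),\qquad W=\mathbb E_\mu f,\qquad a_m=\sqrt{m\ln m}.$$

A mechanism has a measurable allocation rule $x$ and measurable payments $p_i\ge0$. Each column $x^j$ lies in $\Delta_n$, where $\Delta_d=\{q\in\mathbb R^d_{\ge0}:\sum_kq_k\le1\}$. Truthful utility is $U_i(V)=\mathbf v_i\cdot x_i(V)-p_i(V)$. As in Sun et al., IR means that $U_i\ge0$ on the support of the prior. The *shortfall* of a mechanism is $mW$ minus its expected revenue.

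**Definition 2.1.** The law $\mu$, with support $K$, is *nondegenerate* if:

- **(N1)** $K$ is convex with nonempty interior, and each bidder has the strictly highest value at some point of $K$.
- **(N2)** For each $i$ and almost every $v_{-i}$, the section $\{t:(t,v_{-i})\in K\}$ has positive length and is the support of the conditional law of $v_i$.

Given (N1), any density that is positive almost everywhere on $K$ satisfies (N2). The Dirichlet Value Share priors of Sun et al. are nondegenerate, and so are their Linear Mixture priors with $\alpha<1$.

### 2.2 Affine Maximizers and Correlation-Aware Payments

An AMA has weights $w_i>0$, a finite menu $\mathcal A$ of allocations, and boosts $\lambda_A$. It selects, with any measurable tie-breaking rule, a maximizer in

$$\Phi(V)=\max_{A\in\mathcal A}\Big(\sum_k w_k\,\mathbf v_k\cdot A_k+\lambda_A\Big).$$

Its payments leave bidder $i$ the utility $\big(\Phi(V)-\Phi(0,V_{-i})\big)/w_i$. It is *deterministic* if $\mathcal A$ consists of the $0/1$ allocations.

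A CA-AMA also charges a fee $p_i^{\mathrm{Cor}}(V_{-i})\ge0$, which preserves DSIC. Its *IR-regret* is $\mathbb E\sum_i(-U_i)^+$. Under *opt-out*, a bidder whose utility would be negative instead receives nothing and pays nothing. The resulting mechanism is DSIC and IR.

We compare the following revenue suprema.

- $\mathrm{REV}^{\text{D-AMA}}$ and $\mathrm{REV}^{\text{R-AMA}}$ range over deterministic AMAs and over AMAs with arbitrary finite menus.
- $\mathrm{REV}^{\text{D-CA}}$ and $\mathrm{REV}^{\text{R-CA}}$ range over the corresponding CA-AMAs that satisfy IR.
- $\mathrm{REV}^{\mathrm{Out}}$ ranges over CA-AMAs with opt-out.
- $\mathrm{REV}^{\varepsilon}$ ranges over CA-AMAs with IR-regret at most $\varepsilon$.
- $\mathrm{REV}$ ranges over all DSIC and IR mechanisms.

## 3 The Shortfall of Affine Maximizer Auctions

### 3.1 Three Regression Problems

A *menu function* on $[0,1]^{n-1}$ is a finite maximum

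$$g(z)=\max_k\,(q_k\cdot z+\lambda_k),\qquad q_k\in\Delta_{n-1}.$$

It is *deterministic* if every $q_k$ is zero or a coordinate vector. Let $\mathcal C$ be the uniform closure of the menu functions. Let $\mathcal D\subseteq\mathcal C$ be the uniformly closed convex hull of the deterministic ones.

Thus $\mathcal C$ consists of convex functions whose slopes are feasible allocations of one item. Members of $\mathcal D$ are averages of functions such as $\max\{\lambda_0,z_1+\lambda_1,\dots,z_{n-1}+\lambda_{n-1}\}$, known in discrete choice as random-utility surplus functions. Both classes are convex and closed under adding constants. Their members are 1-Lipschitz in the sup norm.

With $\|\cdot\|$ the norm of $L^2(\mu)$, define

$$\rho_i=\min_{g\in\mathcal D}\|f(v)-g(v_{-i})\|,\qquad \tau_i=\min_{g\in\mathcal C}\|f(v)-g(v_{-i})\|,\qquad \sigma_i=\min_{g\in L^2}\|f(v)-g(v_{-i})\|.$$

The first two minima exist by Arzelà–Ascoli. The third is attained by the regression function

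$$r_i(v_{-i})=\mathbb E[f(v)\mid v_{-i}].$$

Let $\rho\ge\tau\ge\sigma$ be the sums of these quantities over $i$.

### 3.2 Exact Constants

**Theorem 3.1.** *Let $\mu$ be nondegenerate and fix $\varepsilon>0$. As $m\to\infty$:*

1. *$\mathrm{REV}^{\text{D-AMA}}$ and $\mathrm{REV}^{\text{D-CA}}$ both equal $mW-(\rho+o(1))\sqrt{m\ln m}$.*
2. *$\mathrm{REV}^{\text{R-AMA}}$ and $\mathrm{REV}^{\text{R-CA}}$ both equal $mW-(\tau+o(1))\sqrt{m\ln m}$.*
3. *$\mathrm{REV}^{\mathrm{Out}}$, $\mathrm{REV}^{\varepsilon}$ and $\mathrm{REV}$ all equal $mW-(\sigma+o(1))\sqrt{m\ln m}$.*

*Unit weights suffice in parts 1 and 2. Adding fees to VCG suffices in part 3.*

To see where the constants come from, consider a nearly efficient AMA with unit weights. Bidder $i$ keeps roughly $\mathrm{SW}(V)-\Phi(0,V_{-i})$, so the second term acts as a forecast of welfare from the rivals' bids. If the forecast exceeds the welfare, the AMA abandons the efficient allocation and can lose order $m$. The seller therefore lowers the forecast by $\sqrt{\ln m}$ standard deviations, which makes that event have probability about $m^{-1/2}$.

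The main difficulty is that the forecast need not be a sum over items, so its error need not be close to Gaussian. We tilt the prior along the residual of the best single-item forecast. The resulting change in expected utility depends only on single-item averages of the auction, and we show that these averages lie asymptotically in $\mathcal D$ or $\mathcal C$.

**Remark 3.2 (The role of IR-regret).** Sun et al. introduce IR-regret as a training device for the exactly IR problem. Whenever $\tau>\sigma$, the relaxation changes the problem substantially. For every fixed $\varepsilon>0$, the difference $\mathrm{REV}^{\varepsilon}-\mathrm{REV}^{\text{R-CA}}$ grows like $(\tau-\sigma)\sqrt{m\ln m}$. Opt-out retains this gain, although no exactly IR CA-AMA can obtain it.

## 4 When Correlation Matters

### 4.1 A Criterion

**Corollary 4.1.** *We have $\tau=\sigma$ if and only if every $r_i$ agrees almost everywhere with a member of $\mathcal C$. The same holds for $\rho=\sigma$ with $\mathcal D$. If bidders are independent, then $\rho=\tau=\sigma$.*

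For nondegenerate independent bidders, a deterministic AMA is therefore within $o(\sqrt{m\ln m})$ of the optimal DSIC auction. In the independent case, our construction also gives the exact equality that Sun et al. conjecture, provided lottery menus may grow by a factor $n+1$.

**Proposition 4.2.** *For any $m$ and any prior whose $nm$ values are independent, $\mathrm{REV}^{\text{D-CA}}=\mathrm{REV}^{\text{D-AMA}}$ and $\mathrm{REV}^{\text{R-CA}}=\mathrm{REV}^{\text{R-AMA}}$.*

### 4.2 The Sign of Correlation

**Proposition 4.3.** *For $n=2$, both $\mathcal C$ and $\mathcal D$ equal the class of convex, nondecreasing, 1-Lipschitz functions. Hence $\rho=\tau$. Moreover:*

*(a) For the density $1+\theta(1-2v_1)(1-2v_2)$ on the unit square, with $|\theta|\le1$, we have $\tau>\sigma$ exactly when $\theta<0$.*

*(b) Let $v_1$ be uniform on $[0,1]$. Let $v_2=v_1/2$ with probability $\alpha\in(\frac12,1)$, and otherwise let $v_2$ be independent and uniform on $[0,\frac12]$. Then $\tau>\sigma$.*

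*(c) In Example 1.1 with $\frac14\le\alpha<1$, both bidders have*

$$\sigma_i^2=\frac{(1-\alpha)(16+19\alpha)}{480},\qquad \tau_i^2=\sigma_i^2+\int_0^{y_0}\big(r(y)-r(y_0)\big)^2dy.$$

*Here $r(y)=\alpha\max\{y,1-y\}+(1-\alpha)\frac{1+y^2}{2}$, and $y_0$ is the positive root of $6\alpha y^2+4(1-\alpha)y^3=3\alpha$. In particular, $\tau/\sigma\to\infty$ as $\alpha\to1$.*

In (a), AMAs fall behind precisely under negative correlation. In (b), correlation is positive, but the best forecast is too steep to be an allocation. Part (c) gives the numbers in Example 1.1.

### 4.3 The Value of Lotteries

**Proposition 4.4.** *For $n=3$, the ratio $\rho/\tau$ is unbounded over laws with a positive density on $[0,1]^3$.*

For these priors, a randomized AMA with no fee has a far smaller shortfall than every deterministic, exactly IR CA-AMA.

## 5 Conclusion

With many items, the cost of using an affine maximizer is the cost of a shape constraint in a regression. Lotteries weaken the constraint, and exactly IR fees leave it in place. Fees with opt-out remove it.

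The main theorem is asymptotic, and we give no rate for its $o(1)$ terms. Our menus have exponential size, as does that of VCG. Some nondegeneracy is necessary: at $\alpha=1$ in Example 1.1, an exactly IR CA-AMA extracts the full surplus although $\tau>0$. We leave open the constants for discrete and lower-dimensional supports.

## References

- Armstrong, M. (1999). Price discrimination by a many-product firm. *Review of Economic Studies*.
- Bakos, Y., Brynjolfsson, E. (1999). Bundling information goods: pricing, profits, and efficiency. *Management Science*.
- Balcan, M.-F., Prasad, S., Sandholm, T. (2023). Bicriteria multidimensional mechanism design with side information. arXiv:2302.14234.
- Curry, M., Sandholm, T., Dickerson, J. (2023). Differentiable economics for randomized affine maximizer auctions. *IJCAI*.
- Dembo, A., Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.
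- Duan, Z., Sun, H., Chen, Y., Deng, X. (2023). A scalable neural network for DSIC affine maximizer auction design. *NeurIPS*.
- Feng, G., Li, X., Wang, Z. (2017). On the relation between several discrete choice models. *Operations Research*.
- Frick, M., Iijima, R., Ishii, Y. (2026). Multidimensional screening with precise seller information.
- Krishna, V., Perry, M. (1998). Efficient mechanism design. Working paper.
- McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*.
- Roberts, K. (1979). The characterization of implementable choice rules. In *Aggregation and Revelation of Preferences*.
- Sandholm, T., Likhodedov, A. (2015). Automated design of revenue-maximizing combinatorial auctions. *Operations Research*.
- Sun, H., Xia, X., Chu, X., Deng, X. (2026). Enhancing affine maximizer auctions with correlation-aware payment. arXiv:2602.09455.
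- Yao, A. C.-C. (2015). An $n$-to-1 bidder reduction for multi-item auctions and its applications. *SODA*.
- Yin, Z. (2026). Optimal multi-item auctions and the cost of dominant strategies. arXiv:2612.20462.

## A Detailed Related Work

### A.1 Affine Maximizers and Fees

AMAs go back to Roberts (1979). Curry et al. (2023) introduce learned lottery menus and ask when they can represent an optimal auction. The largest IR fee for a given AMA is the weakest-type payment of Krishna & Perry (1998), extended to AMAs by Balcan et al. (2023). Second prices with an optional surcharge depending on the rivals' bids appear in Yao (2015). He obtains constant-factor guarantees for independent items and correlated bidders. Our mechanism for part 3 of Theorem 3.1 has that form.

### A.2 Revenue with Many Items

Armstrong (1999) and Bakos & Brynjolfsson (1999) use concentration to extract almost all the surplus from many goods. Frick et al. (2026) compare mechanisms for one buyer by their rates of convergence to the first best.

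The closest work is Yin (2026). For independent uniform values and interim IR, Yin finds the leading shortfall of optimal auctions in terms of conditional standard deviations, at scale $\sqrt{m\ln m}$. Our formula for $\mathrm{REV}$ is the counterpart for correlated bidders and serves as our benchmark. Our main contribution is parts 1 and 2, for which we know no earlier analogue.

### A.3 Discrete Choice and Techniques

Random-utility surplus functions and the Gumbel-max identity are classical (McFadden, 1981). Feng et al. (2017) show that convex surplus functions coincide with random-utility ones for two alternatives and are more general for three. That distinction underlies Propositions 4.3 and 4.4. The change of measure in Lemma B.3 is the usual device for lower bounds on deviation probabilities (Dembo & Zeitouni, 1998).

## B Omitted Proofs in Section 3

For any mechanism, put

$$Z(V)=\mathrm{SW}(V)-\sum_ip_i(V)=\sum_j\big(f(V^j)-V^j\cdot x^j(V)\big)+\sum_iU_i(V).\tag{1}$$

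The shortfall is $\mathbb EZ$. Under IR, every summand on the right is nonnegative on $K^m$, and $0\le Z\le m$ there.

### B.1 Constructions

A standard Gumbel variable $\Gamma$ satisfies $\Pr(\Gamma\le t)=\exp(-e^{-t})$.

**Lemma B.1.** *Fix $c>0$, $\eta\ge0$, and a bounded centered variable $Y$ with $\operatorname{Var}Y<c^2$. Let $X$ be a sum of $m$ independent copies of $Y$, and let $\Gamma$ be an independent standard Gumbel variable. Then $T=-X-ca_m+\eta\Gamma$ satisfies*

$$\Pr(T\ge0)=o(m^{-1/2}),\qquad \mathbb ET^+=o(1),\qquad \mathbb E(-T)^+=ca_m+O(1).$$

*Proof.* Let $\theta=a_m/(cm)$, so that $\theta\to0$ and $\theta ca_m=\ln m$. We have $\mathbb Ee^{\theta\eta\Gamma}\to1$ and

$$\ln\mathbb Ee^{-\theta X}=\tfrac12m\theta^2(\operatorname{Var}Y+o(1))=\Big(\frac{\operatorname{Var}Y}{2c^2}+o(1)\Big)\ln m.$$

Hence $\mathbb Ee^{\theta T}=o(m^{-1/2})$. The first claim is Markov's inequality. The second follows from $T^+\le e^{\theta T}/\theta$ and $1/\theta=O(\sqrt m)$. The third follows from $(-T)^+=-T+T^+$. ∎

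A *forecast* for bidder $i$ is a finite maximum

$$G_i(V_{-i})=\max_{A\in\mathcal A_i}\Big(\sum_{k\ne i}\mathbf v_k\cdot A_k+\lambda_{i,A}\Big)$$

over feasible allocations that give $i$ nothing.

**Lemma B.2.** *Given forecasts $G_1,\dots,G_n$, some unit-weight AMA has shortfall at most*

$$\sum_i\Big(\mathbb E(\mathrm{SW}-G_i)^++m\Pr(G_i\ge\mathrm{SW})\Big).\tag{2}$$

*It is deterministic if the forecasts use only $0/1$ allocations.*

*Proof.* Take all $0/1$ allocations with boost zero, and add the entries of all the forecasts. If an allocation occurs more than once, keep its largest boost. Then $\Phi=\max\{\mathrm{SW},G_1,\dots,G_n\}$.

Suppose every $G_i<\mathrm{SW}$. The selected entry has score $\mathrm{SW}$, so it does not come from a forecast. It therefore has boost zero and is efficient. Also $\Phi(0,V_{-i})\ge G_i(V_{-i})$, so $U_i\le\mathrm{SW}-G_i$. By (1), $Z\le\sum_i(\mathrm{SW}-G_i)$. At all other profiles, use $Z\le m$. ∎

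**Randomized AMAs.** Fix $c_i>\tau_i$. Choose a menu function $g$ with $\|f-g(v_{-i})\|<c_i$, and shift it so that the residual has mean zero. Set

$$G_i=\sum_jg(V^j_{-i})-c_ia_m.$$

A sum of maxima is a maximum over one choice per item, so $G_i$ is a forecast. Lemma B.1 with $\eta=0$ applies to $T=G_i-\mathrm{SW}$. Thus (2) is $(\sum_ic_i+o(1))a_m$. Letting $c_i\downarrow\tau_i$ shows that the optimal shortfall is at most $(\tau+o(1))a_m$.

**Deterministic AMAs.** Fix $c_i>\rho_i$. Choose deterministic menu functions $g_1,\dots,g_N$ and positive probabilities $\pi_1,\dots,\pi_N$ with $\|f-\sum_k\pi_kg_k(v_{-i})\|<c_i$. As $\eta\to\infty$,

$$g^\eta=\eta\ln\sum_k\pi_ke^{g_k/\eta}$$

converges uniformly to $\sum_k\pi_kg_k$. Fix $\eta>0$, independent of $m$, with $\|f-g^\eta(v_{-i})\|<c_i$. Add a common constant to the $g_k$ so that this residual has mean zero.

Draw independent standard Gumbel variables $\Gamma_\xi$ for $\xi\in[N]^m$, independently of $V$, and set

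$$G_i=\max_{\xi\in[N]^m}\Big(\sum_j\big(g_{\xi_j}(V^j_{-i})+\eta\ln\pi_{\xi_j}\big)+\eta\Gamma_\xi\Big)-c_ia_m.$$

For every draw, this is a forecast that uses only $0/1$ allocations.

For constants $b_\xi$, multiplying distribution functions shows that $\max_\xi(b_\xi+\eta\Gamma_\xi)$ has the law of $\eta\ln\sum_\xi e^{b_\xi/\eta}+\eta\Gamma$. In our case the sum over $\xi$ factors over items. Conditionally on $V$, therefore, $G_i$ has the law of

$$\sum_jg^\eta(V^j_{-i})-c_ia_m+\eta\Gamma.$$

So Lemma B.1 applies to $G_i-\mathrm{SW}$, and the average of (2) over the Gumbel draws is $(\sum_ic_i+o(1))a_m$. Some fixed draw does at least as well as the average. Letting $c_i\downarrow\rho_i$ gives shortfall at most $(\rho+o(1))a_m$.

**Small IR-regret.** Let $u_i=\sum_j\big(f(V^j)-\max V^j_{-i}\big)$ be the VCG utility. Then

$$X_i=u_i-\mathbb E[u_i\mid V_{-i}]=\sum_j\big(f(V^j)-r_i(V^j_{-i})\big).$$

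For $c_i>\sigma_i$, charge the fee $h_i=(\mathbb E[u_i\mid V_{-i}]-c_ia_m)^+$. The shortfall is $\sum_i\mathbb E(u_i-h_i)\le\sum_ic_ia_m$. Since $u_i\ge0$, we have $(h_i-u_i)^+\le(-X_i-c_ia_m)^+$, so the IR-regret tends to zero by Lemma B.1. Hence

$$\mathrm{REV}^\varepsilon\ge mW-(\sigma+o(1))a_m.\tag{3}$$

**Opt-out.** Take any CA-AMA with AMA utilities $u_i$, fees $h_i$ and IR-regret at most $\varepsilon$. Replace $h_i$ by $(h_i-\sqrt m)^+$ and allow opt-out. Bidder $i$ leaves only if $h_i-u_i>\sqrt m$, which has probability at most $\varepsilon/\sqrt m$. Her original payment is at most $m+(h_i-u_i)^+$. Her expected payment thus falls by at most $\sqrt m+\varepsilon\sqrt m+\varepsilon$. Consequently,

$$\mathrm{REV}^\varepsilon-O(\sqrt m)\le\mathrm{REV}^{\mathrm{Out}}\le\mathrm{REV}.\tag{4}$$

### B.2 Reduction to One Item

Consider a sequence of IR mechanisms, indexed by an infinite set of values of $m$, with $\mathbb EZ=O(a_m)$. Fix a bidder $i$, a number $b\in(0,1)$, and a bounded function $\psi$ with $\mathbb E_\mu\psi=0$ and $\mathbb E_\mu\psi^2=1$.

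For $0\le s\le ba_m/m$, put $\mu_s=(1-s\psi)\mu$. For large $m$, this is a probability measure with $\mu\le2\mu_s$. Let $\mathbb E_s$ denote expectation when the columns are i.i.d. with law $\mu_s$.

For bounded functions $F_1,\dots,F_m$ of the profile, define the *single-item average*

$$\langle F_j\rangle(v)=\frac1m\sum_j\mathbb E_sF_j(V^{j\leftarrow v}),\qquad v\in K,$$

where $V^{j\leftarrow v}$ is $V$ with column $j$ replaced by $v$. We write $\langle F\rangle$ when every $F_j$ equals $F$. If the $F_j$ are nonnegative on $K^m$, then $\mu\le2\mu_s$ gives

$$\mathbb E_\mu\langle F_j\rangle\le\frac2m\,\mathbb E_s\sum_jF_j.\tag{5}$$

**Lemma B.3.** *One can choose $s=s_m\in[0,ba_m/m]$ so that $\bar u=\langle U_i\rangle$ and $\bar x=\langle x^j\rangle$ satisfy*

$$\mathbb EU_i\ge b\,a_m\,\mathbb E_\mu[\psi\bar u],\qquad \mathbb E_sZ=o(m),\qquad \mathbb E_\mu\big[f(v)-v\cdot\bar x(v)\big]\to0.$$

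*Proof.* The function $Q(s)=\mathbb E_sU_i$ is a polynomial. The product rule gives $Q'(s)=-m\,\mathbb E_\mu[\psi\langle U_i\rangle]$. By IR, $Q(ba_m/m)\ge0$. The mean value theorem now supplies an $s_m$ satisfying the first claim.

Let $\Lambda=\sum_j\ln(1-s\psi(V^j))$ be the log-likelihood ratio at this $s$. A Taylor expansion gives

$$\mathbb E_s\Lambda=m\big(s^2/2+O(s^3)\big)\le\tfrac{b^2}{2}\ln m+o(1),\qquad \operatorname{Var}_s\Lambda=O(ms^2)=O(\ln m).$$

Choose $\beta\in(b^2/2,1/2)$. By Chebyshev's inequality, $\Pr_s(\Lambda>\beta\ln m)=O(1/\ln m)$. Splitting on this event and using $0\le Z\le m$ gives

$$\mathbb E_sZ\le m^\beta\,\mathbb EZ+O(m/\ln m)=o(m).$$

The last claim follows from (1) and (5), with $F_j=f(V^j)-V^j\cdot x^j(V)$. ∎

The next lemma shows that near-efficiency forces the weights to be nearly equal. The symbol $\circ$ denotes the coordinatewise product.

**Lemma B.4.** *Assume (N1). Let $w^m\in(0,1]^n$ have largest coordinate 1. Suppose $\varphi_m:K\to\mathbb R$ and $\bar x_m:K\to\Delta_n$ satisfy*

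$$\varphi_m(v')\ge\varphi_m(v)+\big(w^m\circ\bar x_m(v)\big)\cdot(v'-v)\qquad\text{for all }v,v'\in K,\tag{6}$$

*and $\mathbb E_\mu[f(v)-v\cdot\bar x_m(v)]\to0$. Then along a subsequence $w^m\to\mathbf 1$, and $\varphi_m-d_m\to f$ uniformly on $K$ for some constants $d_m$.*

*Proof.* By (6), the $\varphi_m$ are 1-Lipschitz. Pass to a subsequence along which:

- $w^m\to w$;
- suitable shifts of $\varphi_m$ converge uniformly to a function $\varphi$;
- $f(v)-v\cdot\bar x_m(v)\to0$ on a set $E$ of full measure.

The set $E$ is dense in $K$. Let $K_k$ be the nonempty open set of interior points of $K$ at which bidder $k$ is strictly highest. On $K_k$,

$$f(v)-v\cdot\bar x_m(v)\ge\big(1-\bar x_{m,k}(v)\big)\big(v_k-\max v_{-k}\big),$$

so $\bar x_m\to e_k$ on $E\cap K_k$. Apply (6) in both directions to two points of $E\cap K_k$ and take limits. This gives $\varphi(v')-\varphi(v)=w_k(v'_k-v_k)$. By continuity, $\varphi(v)=w_kv_k+\gamma_k$ on $\overline{K_k}$ for some constant $\gamma_k$.

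Suppose $k$ and $k'$ are both highest at an interior point $v$. For all small $|t|$, the point $v+t\mathbf 1$ lies in both $\overline{K_k}$ and $\overline{K_{k'}}$. Comparing the two formulas as $t$ varies gives $(w_k,\gamma_k)=(w_{k'},\gamma_{k'})$.

The pair belonging to a highest bidder is therefore a well-defined function on the interior of $K$. It is locally constant, because a bidder who is not highest at $v$ is not highest nearby. The interior is connected, so the pair is constant. Every bidder is highest somewhere and $\max_kw_k=1$. Thus $w=\mathbf 1$ and $\varphi-f$ is constant. ∎

### B.3 Lower Bounds on Utility

**Proposition B.5.** *Let $\mu$ be nondegenerate. For any sequence of DSIC and IR mechanisms with $\mathbb EZ=O(a_m)$, and every $i$,*

$$\liminf_m\ \mathbb EU_i/a_m\ge\sigma_i.$$

*The bound improves to $\tau_i$ if the mechanisms are CA-AMAs, and to $\rho_i$ if they are deterministic CA-AMAs.*

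*Proof.* First pass to a subsequence that attains the limit inferior. We may then take further subsequences freely.

Let $l(z)$ be the lowest point of the section $\{t:(t,z)\in K\}$. By (N1), $f(\cdot,z)$ is nonconstant on this section for a set of $z$ of positive probability. So (N2) gives $\sigma_i>0$, and hence $\tau_i,\rho_i>0$.

Since $b<1$ is arbitrary in Lemma B.3, it suffices in each case to find $\psi$ for which $\liminf\mathbb E_\mu[\psi\bar u]$ is at least the claimed constant along a subsequence.

**General mechanisms.** Take $\psi=(f-r_i)/\sigma_i$. Averaging the DSIC inequalities gives, on each section,

$$\bar u(t',z)\ge\bar u(t,z)+\bar x_i(t,z)(t'-t).$$

Hence $\bar x_i(\cdot,z)$ is nondecreasing, and

$$\bar u(t,z)-\bar u(l(z),z)=\int_{l(z)}^t\bar x_i(t',z)\,dt'.\tag{7}$$

Along a subsequence, $f(v)-v\cdot\bar x(v)\to0$ almost everywhere. At such a point $(t,z)$ with $t\ne\max z$, we get $\bar x_i(t,z)\to\mathbf 1[t>\max z]$. By (N2), these $t$ are dense in the section for almost every $z$. Monotonicity extends the convergence to every $t\neq\max z$ in the interior of the section.

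The quantity (7) is bounded by 1 and thus converges almost everywhere to $f(t,z)-f(l(z),z)$. Since $\psi$ is orthogonal to all bounded functions of $v_{-i}$, dominated convergence gives

$$\mathbb E_\mu[\psi\bar u]\to\mathbb E_\mu[\psi f]=\sigma_i.$$

**CA-AMAs.** Let $(\mathcal G,\kappa)$ be $(\mathcal D,\rho_i)$ in the deterministic case and $(\mathcal C,\tau_i)$ otherwise. Let $g^*\in\mathcal G$ attain $\kappa$, and take $\psi=(f-g^*(v_{-i}))/\kappa$.

Since $\mathcal G$ is closed under adding constants, $\mathbb E_\mu\psi=0$. Since $\mathcal G$ is convex, optimality of $g^*$ gives $\mathbb E_\mu[\psi(g-g^*)]\le0$ for every $g\in\mathcal G$. Therefore

$$\mathbb E_\mu\big[\psi\,(f-g(v_{-i}))\big]\ge\kappa\qquad\text{for all }g\in\mathcal G.\tag{8}$$

*Step 1: normalization.* Scale the weights and boosts so that $\max_kw_k=1$. For $V\in K^m$, let $L$ be the profile obtained by replacing each $v_{ij}$ by $l(V^j_{-i})$. It lies in $K^m$ and depends only on $V_{-i}$.

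Raise bidder $i$'s fee by $U_i(L)\ge0$. This can only lower $U_i$ and $Z$, and afterwards

$$w_iU_i(V)=\Phi(V)-\Phi(L).\tag{9}$$

IR still holds because $\Phi$ is nondecreasing. We apply Lemma B.3 to these modified mechanisms.

*Step 2: the first term of (9).* The AMA selects a maximizer, so $\varphi_m=\langle\Phi\rangle$ and $\bar x$ satisfy (6). By Lemma B.4 and $\mathbb E_\mu\psi=0$, along a subsequence,

$$w\to\mathbf 1,\qquad \mathbb E_\mu\big[\psi\langle\Phi\rangle\big]=\mathbb E_\mu[\psi f]+o(1).\tag{10}$$

*Step 3: the lowest type wins little.* Let $y_j=x_{ij}(L)$ and $\bar y=\langle y_j\rangle$. Then $\bar y$ takes values in $[0,1]$ and depends only on $v_{-i}$. Evaluating the allocation $x(L)$ at the profile $V$ in (9) gives

$$\sum_jy_j\big(v_{ij}-l(V^j_{-i})\big)\le U_i(V)\le Z(V).$$

By (5) and Lemma B.3, $\mathbb E_\mu[\bar y\,d]\to0$, where $d(v_{-i})=\mathbb E[v_i\mid v_{-i}]-l(v_{-i})$. The function $d$ does not depend on $m$, and it is positive almost surely by (N2). For every $\delta>0$,

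$$\mathbb E_\mu\bar y\le\Pr(d<\delta)+\mathbb E_\mu[\bar y\,d]/\delta.$$

It follows that $\mathbb E_\mu\bar y\to0$.

*Step 4: the second term of (9).* Let $L^{(j)}$ be $L$ with entry $(i,j)$ set to zero. Monotonicity of $\Phi$, and evaluating $x(L)$ at $L^{(j)}$, give

$$0\le\Phi(L)-\Phi(L^{(j)})\le y_j.$$

Fix all columns of $V$ except column $j$. This also fixes the other columns of $L$. As a function of $z=V^j_{-i}$, we then have $\Phi(L^{(j)})=\chi(w_{-i}\circ z)$, where $\chi$ is a menu function with slopes $(A_{kj})_{k\ne i}$ for $A\in\mathcal A$. If the AMA is deterministic, so is $\chi$.

Average $\chi$ over $j$ and over the other columns, drawn from $\mu_s$. The average $g_m$ belongs to $\mathcal G$, because $\mathcal G$ is closed and convex. Since every $\chi$ is 1-Lipschitz,

$$\big|\langle\Phi(L)\rangle(v)-g_m(v_{-i})\big|\le\bar y(v_{-i})+\max_k(1-w_k).$$

By Steps 2 and 3, the right side tends to zero in $L^1(\mu)$. Combining this with (9), (10) and (8) yields

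$$w_i\,\mathbb E_\mu[\psi\bar u]=\mathbb E_\mu\big[\psi\,(f-g_m(v_{-i}))\big]+o(1)\ge\kappa+o(1).$$

As $w_i\to1$, the proof is complete. ∎

**Proof of Theorem 3.1.** Let $\kappa$ be $\rho$, $\tau$ or $\sigma$, for deterministic IR CA-AMAs, all IR CA-AMAs, or all DSIC and IR mechanisms respectively. Suppose the family achieved shortfall at most $(\kappa-\delta)a_m$ for some $\delta>0$ and infinitely many $m$. Since $\mathbb EZ\ge\sum_i\mathbb EU_i$ by (1), this would contradict Proposition B.5.

Every AMA is an IR CA-AMA, so the two AMA constructions in Section B.1 complete parts 1 and 2. The bound on $\mathrm{REV}$, together with (3) and (4), gives part 3. ∎

## C Omitted Proofs in Section 4

**Proof of Corollary 4.1.** By orthogonality, $\|f-g\|^2=\sigma_i^2+\|r_i-g\|^2$ for every square-integrable function $g$ of $v_{-i}$. The minima over $\mathcal C$ and $\mathcal D$ are attained, which gives both criteria. Under independence, $r_i(z)=\mathbb E_{v_i}\max\{v_i,\max z\}$. This is an average of deterministic menu functions, so it lies in $\mathcal D$. ∎

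**Proof of Proposition 4.2.** The support is a product, and bidder $i$'s support has a coordinatewise least element $\mathbf l_i$. Take an IR CA-AMA and $\delta>0$. For each $i$ and each $A\in\mathcal A$, add the allocation $A$ with row $i$ set to zero, with boost $\lambda_A+w_i\mathbf l_i\cdot A_i-\delta$. Keep the largest boost among duplicates, and remove all fees.

On the support, each added entry scores at most $\Phi(V)-\delta$, so the allocation rule can be kept unchanged there. Bidder $i$'s new utility is at most

$$\big(\Phi(V)-\Phi(\mathbf l_i,V_{-i})+\delta\big)/w_i.$$

By IR of the original mechanism at $(\mathbf l_i,V_{-i})$, this is at most her old utility plus $\delta/w_i$. The construction preserves determinism. Letting $\delta\to0$ proves both equalities. ∎

**Proof of Proposition 4.3.** A piecewise linear convex function on $[0,1]$ with slopes in $[0,1]$ has the form $c+\sum_k\pi_k(z-t_k)^+$, with $\pi_k\ge0$ and $\sum_k\pi_k\le1$. It is therefore a mixture of deterministic menu functions. Taking uniform closures proves the first claim.

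(a) The conditional distribution function of $v_1$ given $v_2=y$ is $F(t\mid y)=t+\theta t(1-t)(1-2y)$. By symmetry, both bidders have the regression function $r(y)=1-\int_y^1F(t\mid y)\,dt$. Hence

$$r'(y)=y+\theta\big(\tfrac13+y-4y^2+\tfrac83y^3\big),\qquad r''(y)=1+\theta(1-8y+8y^2)\ge0.$$

The slope increases from $\theta/3$ to $1$. So $r\in\mathcal C$ exactly when $\theta\ge0$, and Corollary 4.1 applies.

(b) Here $r_1(y)=2\alpha y+(1-\alpha)(1+y^2)/2$ on $[0,\frac12]$. Its slope exceeds 1, so Corollary 4.1 gives $\tau>\sigma$.

(c) Condition on the rival's value $y$. The highest value is $\max\{y,1-y\}$ with probability $\alpha$. Otherwise it has mean $(1+y^2)/2$ and second moment $(1+2y^3)/3$. This gives the stated $r$. The law of total variance gives

$$\begin{aligned}\sigma_i^2&=(1-\alpha)\int_0^1\Big(\frac{1+2y^3}{3}-\frac{(1+y^2)^2}{4}\Big)dy+\alpha(1-\alpha)\int_0^1\Big(\max\{y,1-y\}-\frac{1+y^2}{2}\Big)^2dy\\&=\frac{1-\alpha}{30}+\frac{19\,\alpha(1-\alpha)}{480}.\end{aligned}$$

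For $\alpha\ge\frac14$, the root $y_0$ lies in $[\frac12,\frac1{\sqrt2}]$. Its defining equation says that $\int_0^{y_0}(r(y)-r(y_0))\,dy=0$. The function $g^*(y)=r(\max\{y,y_0\})$ belongs to $\mathcal C$.

By convexity, there is $y_1$ such that $r-r(y_0)$ is nonnegative on $[0,y_1]$ and nonpositive on $[y_1,y_0]$. For every nondecreasing $g$, therefore,

$$\int_0^1(r-g^*)(g-g^*)\,dy=\int_0^{y_0}\big(r(y)-r(y_0)\big)\big(g(y)-g(y_1)\big)\,dy\le0.$$

Thus $g^*$ is the projection of $r$ onto $\mathcal C$, which gives the formula for $\tau_i$. As $\alpha\to1$, we have $y_0\to1/\sqrt2$ and $\sigma_i\to0$, while

$$\tau_i^2\to\tfrac13\Big(\big(1-\tfrac1{\sqrt2}\big)^3+2\big(\tfrac1{\sqrt2}-\tfrac12\big)^3\Big)>0.\qquad∎$$

**Proof of Proposition 4.4.** Define a law $\mu_0$ by drawing $(v_2,v_3)$ uniformly from $\{0,\frac12\}^2$ and setting

$$v_1=h(v_2,v_3)=\max\Big\{\tfrac12,\ \tfrac14+\tfrac12v_2+\tfrac12v_3\Big\}.$$

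On its support, $f=v_1$. The function $h$ is a menu function of bidder 1's rivals. The coordinate $v_1$ is a menu function of the rivals of either other bidder. Hence $\tau(\mu_0)=0$.

Every deterministic menu function is submodular, so every $g\in\mathcal D$ satisfies

$$g(\tfrac12,\tfrac12)+g(0,0)-g(\tfrac12,0)-g(0,\tfrac12)\le0.$$

The same expression for $h$ equals $\frac14$. The four absolute values of $h-g$ therefore sum to at least $\frac14$, and so $\rho_1(\mu_0)\ge\frac1{16}$.

Finally, $\rho_i^2$ and $\tau_i^2$ are the minima of $\operatorname{Var}_\mu(f-g)$ over the members of $\mathcal D$ and $\mathcal C$ with $g(0)=0$. These families are compact in the uniform norm, so both quantities are continuous under weak convergence of $\mu$. Take laws with positive densities on $[0,1]^3$ that converge weakly to $\mu_0$. They are nondegenerate, so $\tau>0$. Along this sequence, $\tau\to0$ and $\liminf\rho\ge\frac1{16}$. ∎
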